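# A Successive Quadratic Programming Algorithm for Variational Inequality Problems Whose Lagrangian Mapping Is Strongly Monotone at an Optimal Multiplier

Claude

*Autonomous unpublished manuscript*

## Abstract

The successive quadratic programming algorithm of Taji and Fukushima solves a variational inequality problem if the mapping has a positive definite Jacobian, the constraints are convex and satisfy Slater's condition, the penalty parameter is large, and the iterates are bounded. In this paper, we assume instead that the Lagrangian mapping is strongly monotone on bounded sets for one Karush-Kuhn-Tucker (KKT) multiplier, which need not be known. The mapping and the constraint gradients are locally Lipschitz, but the mapping need not be monotone, a Minty solution need not exist, and the constraints need not be convex. Using a merit function whose multipliers are confined to a polytope, we construct an algorithm that converges R-linearly to a KKT point from any starting point. It includes a search over $p$ sums of multipliers, where $p$ is at most the number of constraints. If the hypotheses hold uniformly, with constants and initial data bounded by $\kappa$, it reaches accuracy $\varepsilon$ in $\kappa^{O(p+1)}\ln(2/\varepsilon)$ evaluations in any dimension. For deterministic methods, we show that the exponent must grow linearly with $p$, and that enlarging the multiplier in the hypothesis by any fixed factor makes the problem exponentially hard, even on a ball. We also remove the boundedness assumption for the original algorithm when the problem is solvable and the starting point is feasible.

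## 1 Introduction

Consider a mapping $F:R^n\to R^n$ and a set $S=\{x\mid c_i(x)\le0,\ i=1,\dots,m\}$. When the functions $c_i$ are convex, the variational inequality problem asks for a point $x^*\in S$ with

$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in S.\tag{1}$$

Write $c=(c_1,\dots,c_m)$, and let $L(x,\lambda)=F(x)+\sum_i\lambda_i\nabla c_i(x)$ be the Lagrangian mapping. A *KKT pair* is a solution of

$$L(x^*,\lambda^*)=0,\quad c(x^*)\le0,\quad\lambda^*\ge0,\quad\langle\lambda^*,c(x^*)\rangle=0.\tag{2}$$

For convex constraints, (2) implies (1), and under Slater's condition every solution of (1) belongs to a KKT pair. For nonconvex constraints we take (2) as the problem to be solved.

Fukushima [6] reformulated (1) as the minimization of a regularized gap function. Taji and Fukushima [11] made this function computable by quadratic programming. For a symmetric positive definite matrix $G$, they put

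$$f(x)=\max_d\Big\{-\langle F(x),d\rangle-\tfrac12\langle d,Gd\rangle\ \Big|\ c_i(x)+\langle\nabla c_i(x),d\rangle\le0,\ i=1,\dots,m\Big\}.\tag{3}$$

Their algorithm moves along the maximizer $d$, with a step in $[0,1]$ that minimizes

$$\theta_r(x)=f(x)+r\sum_i\max\{0,c_i(x)\}.\tag{4}$$

They proved convergence [11, Theorem 3.2] when $\nabla F$ is positive definite on $R^n$, the $c_i$ are twice continuously differentiable and convex, Slater's condition holds, $r$ is sufficiently large and the iterates are bounded. The required size of $r$ is derived from the iterates, which themselves depend on $r$. No rate is given.

Bigi and Passacantando [3] extended this approach to equilibrium problems on bounded sets. For monotone mappings and convex constraints, complexity bounds for methods with linearized constraints were obtained by Zhang, He and Muehlebach [17], Yao, Jolaoso, Shehu and Yao [15], and Wu, Luo and Ouyang [14]. Without monotonicity, the usual assumption is that there is a Minty solution, that is, a point $w\in S$ with $\langle F(y),y-w\rangle\ge0$ for all $y\in S$. It gives convergence [16] and polynomial complexity [1], and it has primal-dual [18] and weak [4] variants. Affine problems on a ball are treated in [2].

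The Lagrangian may, however, be well behaved when $F$ and $c$ are not. This is classical for quadratic minimization under one quadratic constraint [8]. For that problem, Wang, Lu and Kılınç-Karzan [13] obtain linear convergence from an interval of multipliers that contains the optimal one and keeps the Lagrangian strongly convex. Our polytopes of multipliers extend this device. Pang and Scutari [9] use definiteness over sets of multipliers in nonconvex games, and Veliov and Vuong [12] use the curvature of the feasible set to offset a nonconvex objective function.

In this paper, we suppose that $L(\cdot,\lambda^*)$ is strongly monotone on bounded sets for some KKT pair. For smooth data this means that

$$\nabla F(x)+\sum_i\lambda_i^*\nabla^2c_i(x)\ \text{ is positive definite for all }x\in R^n.\tag{5}$$

Every solvable problem covered by [11] satisfies (5). So do some problems with nonconvex constraints, and some that are not quasimonotone and have no Minty solution. Our main result, Theorem 3.5, gives global R-linear convergence to a KKT point under this hypothesis. It needs no constraint qualification beyond the existence of the pair, no boundedness assumption and no knowledge of problem constants. Under uniform versions of the assumptions, it also gives a complexity bound independent of $n$. We know of no earlier bound of this kind for general nonlinear data. Corollary 3.3 shows that, on a solvable problem of the type considered in [11], the original algorithm converges R-linearly from a feasible point for all large $r$.

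The results have two limitations. Our hypothesis does not contain all monotone problems, and we do not improve the rates known for them. Also, when no suitable polytope of multipliers is known, the algorithm searches for one, at a cost that can be exponential in $m$. Section 4 shows that no deterministic method avoids such a cost.

## 2 A Merit Function with Restricted Multipliers

Throughout, $F$ is locally Lipschitz and each $c_i$ is differentiable with a locally Lipschitz gradient. Convexity is assumed only where stated. We take $G=I$, to which the change of variables $x\mapsto G^{1/2}x$ reduces the general case.

A mapping $\Phi$ is *strongly monotone with modulus* $\mu>0$ on a set if $\langle\Phi(x)-\Phi(y),x-y\rangle\ge\mu\|x-y\|^2$ on that set. A continuously differentiable mapping is strongly monotone on every bounded set exactly when its Jacobian is everywhere positive definite.

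Let $W\subset R^m_+$ be a nonempty polytope, and let $\sigma_W(z)=\max_{\lambda\in W}\langle\lambda,z\rangle$. Consider the convex quadratic program

$$\mathrm{QP}_W(x):\quad\text{minimize}_\lambda\ \ \tfrac12\|L(x,\lambda)\|^2-\langle\lambda,c(x)\rangle\quad\text{subject to }\lambda\in W,$$

which always has a solution. Our merit function is the continuous function

$$\theta_W(x)=\min_{\lambda\in W}\Big\{\tfrac12\|L(x,\lambda)\|^2-\langle\lambda,c(x)\rangle\Big\}+\sigma_W(c(x)).\tag{6}$$

For $W=[0,r]^m$, the subproblem is dual to that of Fletcher's $\ell_1$ method [5]. The function (6) is a linearized counterpart of the gap functions for mixed variational inequalities in [10].

Given a solution $\lambda$ of $\mathrm{QP}_W(x)$, we write

$$d=-L(x,\lambda),\qquad e=\sigma_W(c(x))-\langle\lambda,c(x)\rangle\ge0,\qquad\text{so that}\quad\theta_W(x)=\tfrac12\|d\|^2+e.\tag{7}$$

A vector $\lambda\in W$, with $d=-L(x,\lambda)$, solves $\mathrm{QP}_W(x)$ if and only if

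$$\sum_i(\lambda_i'-\lambda_i)\big(c_i(x)+\langle\nabla c_i(x),d\rangle\big)\le0\quad\text{for all }\lambda'\in W.\tag{8}$$

Since the squared norm is strictly convex, $d$ does not depend on the solution chosen, and hence neither does $e$. We begin by relating (6) to (4).

**Lemma 2.1** *Let $W=[0,r]^m$. If the program in (3) has a Lagrange multiplier vector in $W$, then its maximizer is the vector $d$ in (7), and $\theta_W(x)=\theta_r(x)$.*

**Proof.** The maximizer $d$ and the multiplier $\lambda$ satisfy $d=-L(x,\lambda)$. Feasibility and complementarity give (8), so $\lambda$ solves $\mathrm{QP}_W(x)$. Complementarity also gives $-\langle F(x),d\rangle=\|d\|^2-\langle\lambda,c(x)\rangle$, whence $f(x)=\frac12\|d\|^2-\langle\lambda,c(x)\rangle$. Finally, $\sigma_W(c(x))=r\sum_i\max\{0,c_i(x)\}$. □

For a KKT pair $(x^*,\lambda^*)$, let $B(\rho)$ denote the closed ball of radius $\rho$ about $x^*$. The following inequality yields both an error bound and the boundedness of the iterates.

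**Lemma 2.2** *Let $(x^*,\lambda^*)$ be a KKT pair with $\lambda^*\in W$, and let $0<\rho\le R$. Suppose that, for every $\lambda\in W$, the mapping $L(\cdot,\lambda)$ is monotone on $B(R)$ and strongly monotone with modulus $\mu$ on $B(\rho)$. Then, for $x\in B(R)$,*

$$e-\langle d,x-x^*\rangle\ge\mu\|x-x^*\|\min\{\rho,\|x-x^*\|\}.\tag{9}$$

**Proof.** We may assume $h=x-x^*\ne0$. Let $\lambda$ solve $\mathrm{QP}_W(x)$. For $t\in[0,1]$, put $x_t=x^*+th$, $\lambda_t=\lambda^*+t(\lambda-\lambda^*)\in W$ and

$$\varphi(t)=\langle L(x_t,\lambda_t),h\rangle-\langle\lambda-\lambda^*,c(x_t)\rangle.$$

The function $\varphi$ is Lipschitz, and

$$\begin{aligned}\varphi(t+s)-\varphi(t)={}&\langle L(x_{t+s},\lambda_t)-L(x_t,\lambda_t),h\rangle\\&+\sum_i(\lambda_i-\lambda_i^*)\big[s\langle\nabla c_i(x_{t+s}),h\rangle-c_i(x_{t+s})+c_i(x_t)\big].\end{aligned}$$

The sum is $O(s^2)$. Thus $\varphi'(t)\ge0$ almost everywhere, and $\varphi'(t)\ge\mu\|h\|^2$ for almost all $t<\min\{1,\rho/\|h\|\}$. So $\varphi(1)-\varphi(0)$ is at least the right-hand side of (9). By (2) and (7),

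$$\varphi(1)-\varphi(0)=-\langle d,h\rangle+\langle\lambda^*-\lambda,c(x)\rangle+\langle\lambda,c(x^*)\rangle\le-\langle d,h\rangle+e.\qquad\square$$

**Theorem 2.3** *The function $\theta_W$ is nonnegative on $R^n$. If $(x^*,\lambda^*)$ is a KKT pair with $\lambda^*\in W$, then $\theta_W(x^*)=0$. If, in addition, $L(\cdot,\lambda)$ is strongly monotone with modulus $\mu\le1$ on $B(R)$ for every $\lambda\in W$, then*

$$\|x-x^*\|\le\sqrt{2\theta_W(x)}/\mu\quad\text{for all }x\in B(R).\tag{10}$$

**Proof.** Nonnegativity follows from (7). Since $\sigma_W(c(x^*))=0$, taking $\lambda=\lambda^*$ in (6) gives $\theta_W(x^*)=0$. With $h=x-x^*$ and $\rho=R$, inequality (9) gives

$$\mu\|h\|^2\le e+\|d\|\|h\|\le e+\frac{\|d\|^2}{2\mu}+\frac\mu2\|h\|^2\le\frac{\theta_W(x)}\mu+\frac\mu2\|h\|^2,$$

which implies (10). □

We next show that $d$ is a descent direction. No condition on a penalty parameter is involved.

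**Lemma 2.4** *Let $0<\mu\le1\le M$. Suppose that, for every $\lambda\in W$, the mapping $L(\cdot,\lambda)$ is strongly monotone with modulus $\mu$ and $M$-Lipschitz on the segment $[x,x+d]$. Then*

$$\theta_W(x+td)\le(1-\mu t)\,\theta_W(x)\quad\text{for }0\le t\le\mu/(2M^2).$$

**Proof.** Let $\lambda$ solve $\mathrm{QP}_W(x)$, and put $\Delta(s,\lambda')=L(x+sd,\lambda')-L(x,\lambda')$. First,

$$\|L(x+td,\lambda)\|^2=\|\Delta(t,\lambda)-d\|^2\le(1-2\mu t+M^2t^2)\|d\|^2.\tag{11}$$

Next, for every $\lambda'\in W$,

$$\begin{aligned}\langle\lambda'-\lambda,c(x+td)\rangle={}&(1-t)\langle\lambda'-\lambda,c(x)\rangle+t\sum_i(\lambda'_i-\lambda_i)\big(c_i(x)+\langle\nabla c_i(x),d\rangle\big)\\&+\int_0^t\langle\Delta(s,\lambda')-\Delta(s,\lambda),d\rangle\,ds.\end{aligned}$$

The first term is at most $(1-t)e$, and the second is nonpositive by (8). The integrand is at most $Ms\|d\|^2$, because $\langle\Delta(s,\lambda),d\rangle\ge0$. Maximizing over $\lambda'$, we obtain

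$$\sigma_W(c(x+td))-\langle\lambda,c(x+td)\rangle\le(1-t)e+\tfrac12Mt^2\|d\|^2.\tag{12}$$

Since $\lambda$ is feasible in $\mathrm{QP}_W(x+td)$, inequalities (11) and (12) give

$$\theta_W(x+td)\le(1-t)e+\tfrac12(1-2\mu t+2M^2t^2)\|d\|^2\le(1-\mu t)\,\theta_W(x).\qquad\square$$

## 3 Successive Quadratic Programming Algorithms

We first treat a given polytope $W$, and afterwards dispense with the need to know one.

**Algorithm 1**

**Step 0** Choose $x^0\in R^n$, a polytope $W\subset R^m_+$ and a nonempty closed set $\mathcal T\subset[0,1]$. Set $k:=0$.

**Step 1** Compute a solution $\lambda^k$ of $\mathrm{QP}_W(x^k)$, and put $d^k:=-L(x^k,\lambda^k)$.

**Step 2** Let $t_k$ minimize $\theta_W(x^k+td^k)$ over $t\in\mathcal T$. Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one and return to Step 1.

**Theorem 3.1** *Let $(x^*,\lambda^*)$ be a KKT pair with $\lambda^*\in W$. Suppose that $L(\cdot,\lambda)$ is strongly monotone on bounded sets for each vertex $\lambda$ of $W$, and let $\mathcal T=[0,1]$. Then, for every $x^0$, the values $\theta_W(x^k)$ converge Q-linearly to zero and $x^k$ converges R-linearly to $x^*$.*

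The level sets of $\theta_W$ may be unbounded, so descent alone does not confine the iterates. We use a quantitative lemma, which is also needed for the later results.

**Lemma 3.2** *Let $(x^*,\lambda^*)$ be a KKT pair with $\lambda^*\in W$. Let $\Theta\ge\theta_W(x^0)$, $\mu_0>0$ and $0<\mu\le1\le M$, and put*

$$R_0=\max\{1,\|x^0-x^*\|,\Theta/\mu_0\},\qquad R=R_0+2\sqrt{2\Theta}.\tag{13}$$

*Suppose that, for every $\lambda\in W$, the mapping $L(\cdot,\lambda)$ is strongly monotone with modulus $\mu_0$ on $B(1)$, and is strongly monotone with modulus $\mu$ and $M$-Lipschitz on $B(R)$. Suppose also that $\mathcal T$ meets $[\mu/(4M^2),\mu/(2M^2)]$. Then every segment $[x^k,x^k+d^k]$ lies in $B(R)$, and*

$$\theta_W(x^{k+1})\le\Big(1-\frac{\mu^2}{4M^2}\Big)\theta_W(x^k).\tag{14}$$

**Proof.** We show by induction that

$$\theta_W(x^k)\le\Theta,\qquad\|x^k-x^*\|\le R_0+\sqrt{2\Theta}.\tag{15}$$

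This holds for $k=0$. If it holds for $k$, then $\|d^k\|\le\sqrt{2\Theta}$ by (7), so the segment lies in $B(R)$. Lemma 2.4 then gives (14), and hence the first inequality of (15) for $k+1$.

Put $h=x^k-x^*$. If $\|h\|\le R_0$, the second inequality for $k+1$ follows from the bound on $\|d^k\|$. If $\|h\|>R_0$, we apply (9) with $\rho=1$ and modulus $\mu_0$. Using $t_k^2\le t_k$ and (7), we get

$$\|x^{k+1}-x^*\|^2=\|h\|^2+2t_k\langle d^k,h\rangle+t_k^2\|d^k\|^2\le\|h\|^2+2t_k\big(\theta_W(x^k)-\mu_0\|h\|\big)\le\|h\|^2.$$

This completes the induction. □

**Proof of Theorem 3.1.** The mapping $L$ is affine in $\lambda$. Hence, on each ball, the mappings $L(\cdot,\lambda)$ with $\lambda\in W$ have a common modulus and a common Lipschitz constant. Take $\Theta=\theta_W(x^0)$, choose $\mu_0$ on $B(1)$, define $R$ by (13), and choose $\mu$ and $M$ on $B(R)$. The assertions follow from (14) and (10). □

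The same lemma applies to the algorithm of [11] without any modification of that algorithm.

**Corollary 3.3** *Let $F$ be strongly monotone on bounded sets, let the $c_i$ be convex and satisfy Slater's condition, and let (1) have a solution $x^*$. For every $x^0\in S$ there is $\bar r$ such that, for all $r\ge\bar r$, the iterates of the Taji-Fukushima algorithm are bounded and converge R-linearly to $x^*$.*

**Proof.** Let $\Theta=f(x^0)\ge0$, let $\mu_0$ be a modulus of $F$ on $B(1)$, and define $R$ by (13). These numbers do not depend on $r$. By convexity of the $c_i$, a modulus of $F$ is also a modulus of $L(\cdot,\lambda)$ for every $\lambda\ge0$.

Let $c_i(\hat x)\le-\delta<0$ for all $i$. For $x\in B(R)$, let $d$ be the maximizer in (3) and $\lambda$ any multiplier vector. Since $\hat x-x$ is feasible in (3), we have $\|F(x)+d\|\le\|F(x)+\hat x-x\|$, so $d$ is bounded on $B(R)$. Convexity and complementarity give

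$$\delta\|\lambda\|_1\le-\sum_i\lambda_i\big(c_i(x)+\langle\nabla c_i(x),\hat x-x\rangle\big)=\langle F(x)+d,\hat x-x-d\rangle.$$

Let $\bar r>0$ bound the right-hand side on $B(R)$. Take $r\ge\bar r$ and $W=[0,r]^m$. The case $x=x^*$ shows that $W$ contains a KKT multiplier for $x^*$. By Lemma 2.1, the two algorithms have the same direction and the same merit function on $B(R)$. In particular, $\theta_W(x^0)=\Theta$.

By Lemma 3.2, every search segment of Algorithm 1 with $\mathcal T=[0,1]$ lies in $B(R)$. By induction on $k$, any sequence generated by the Taji-Fukushima algorithm is therefore a sequence generated by Algorithm 1, and Theorem 3.1 applies. □

**Remark 3.4** For these problems, Algorithm 1 with $W=[0,r]^m$ and $\mathcal T=[0,1]$ converges from every starting point as soon as $r\ge\|\lambda^*\|_\infty$. The original algorithm may have no such $r$. Take $n=m=1$, $F(x)=1+x/4$ and $c_1(x)=-x$. At $x=-s\le0$, its direction is $d=s$, and $\theta_r(-s)=(r-1)s-s^2/4$. So it never leaves a starting point $x^0<-4r$.

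We now turn to the case in which no suitable $W$ is known. Let the indices $1,\dots,m$ be partitioned into given sets $I_0,I_1,\dots,I_p$, where $p\ge0$ and only $I_0$ may be empty.

**Condition (C)** *The functions $c_i$, $i\in I_0$, are convex. There is a KKT pair $(x^*,\lambda^*)$ such that, with $\tau_j^*=\sum_{i\in I_j}\lambda_i^*$, each of the mappings*

$$F+\sum_{j=1}^p\tau_j^*\nabla c_{i_j},\qquad i_1\in I_1,\ \dots,\ i_p\in I_p,\tag{16}$$

*is strongly monotone on bounded sets.*

For $p=0$ this covers the solvable problems of [11]. For $p=m$ it says only that $L(\cdot,\lambda^*)$ is strongly monotone on bounded sets, which is the hypothesis of the introduction.

For $\lambda\ge0$ we measure accuracy by

$$\operatorname{res}(x,\lambda)=\|L(x,\lambda)\|+\max\{0,c_1(x),\dots,c_m(x)\}+\max\{0,-\langle\lambda,c(x)\rangle\},$$

which vanishes exactly at KKT pairs. For a power of two $K$, let $\mathcal W_K$ be the family of polytopes

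$$\Big\{\lambda\ge0\ \Big|\ \sum_{i\in I_0}\lambda_i\le r,\quad\frac{a_j}K\le\sum_{i\in I_j}\lambda_i\le\frac{a_j+1}K,\ \ j=1,\dots,p\Big\},\tag{17}$$

where $r\in\{1,2,4,\dots,K\}$ and $a_j\in\{0,1,\dots,K^2-1\}$.

**Algorithm 2**

**Step 0** Choose $x^0\in R^n$ and set $K:=2$.

**Step 1** For each $W\in\mathcal W_K$ in turn, run Algorithm 1 from $x^0$ with $\mathcal T=\{1,\frac12,\frac14,\dots,\frac1K\}$. Abandon the run at the first $k$ that violates

$$\operatorname{res}(x^k,\lambda^k)\le K(1-1/K)^k.\tag{18}$$

**Step 2** If all these runs have been abandoned, double $K$ and return to Step 1.

An *evaluation* means the computation of $F$, $c$ and the gradients $\nabla c_i$ at one point. The algorithm uses no other information about these functions.

**Theorem 3.5** *Suppose that Condition (C) holds, and let $x^0\in R^n$ be arbitrary.*

*(a) Algorithm 2 abandons only finitely many runs. In its last run, $x^k$ converges R-linearly to a point $\bar x$, and $(\bar x,\bar\lambda)$ is a KKT pair for every accumulation point $\bar\lambda$ of the bounded sequence $\{\lambda^k\}$. If all the $c_i$ are convex, $\bar x$ solves (1).*

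*(b) Let $\kappa\ge2$. Suppose that, on $R^n$, the mappings (16) are strongly monotone with modulus $1/\kappa$, and $F$ and all $\nabla c_i$ are $\kappa$-Lipschitz. Suppose that $p$, $\|\lambda^*\|_1$, $\|x^0-x^*\|$, $|c_i(x^0)|$ and $\|\nabla c_i(x^0)\|$ are at most $\kappa$. Then, for $0<\varepsilon<1$, Algorithm 2 produces a pair with $\operatorname{res}(x,\lambda)\le\varepsilon$ within*

$$\kappa^{C(p+1)}\ln(2/\varepsilon)$$

*evaluations and as many quadratic programs, where $C$ is an absolute constant.*

**Proof.** We construct a number $\bar K$ such that, for every power of two $K\ge\bar K$, some member of $\mathcal W_K$ gives a run that is never abandoned.

Let $r$ be the smallest of $1,2,4,\dots$ with $r\ge\sum_{i\in I_0}\lambda_i^*$, and put

$$\Lambda=r+p+\sum_{j=1}^p\tau_j^*,\qquad\Theta=\tfrac12\|L(x^0,\lambda^*)\|^2+2\Lambda\|c(x^0)\|_\infty.$$

Let $2\mu_0\le1$ be a common modulus of the mappings (16) on $B(1)$, and define $R$ by (13). On $B(R)$, choose:

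- a common modulus $2\mu\le2\mu_0$ of the mappings (16);
- a common Lipschitz constant $\ell\ge1$ of $F$ and the $\nabla c_i$;
- a common bound $A$ for the norms $\|\nabla c_i\|$.

Put

$$M=(1+\Lambda)\ell,\qquad D=\Theta+\sqrt{2\Theta}\Big(1+\frac{(1+\Lambda)A}\mu\Big),\qquad\bar K=\max\Big\{\Lambda,\ \frac{p\ell}\mu,\ \frac{8M^2}{\mu^2},\ D\Big\}.$$

Let $K\ge\bar K$, and let $W$ be the polytope (17) with this $r$ and $a_j=\lfloor K\tau_j^*\rfloor$. Then $W\in\mathcal W_K$, $\lambda^*\in W$, and $\|\lambda\|_1\le\Lambda$ on $W$. Hence $\theta_W(x^0)\le\Theta$, and $L(\cdot,\lambda)$ is $M$-Lipschitz on $B(R)$ for $\lambda\in W$.

Fix $\lambda\in W$. For $j\ge1$, write its restriction to $I_j$ as $\tau_jw^j$, where $w^j$ is a probability vector. Replacing each $\tau_j$ by $\tau_j^*$ gives a vector $\lambda'$ with $\|\lambda-\lambda'\|_1\le p/K$. The mapping $L(\cdot,\lambda')$ is a convex combination of the mappings (16), plus the monotone mapping $\sum_{i\in I_0}\lambda_i\nabla c_i$. The difference $L(\cdot,\lambda)-L(\cdot,\lambda')$ has Lipschitz constant at most $p\ell/K\le\mu$ on $B(R)$. Therefore $L(\cdot,\lambda)$ has modulus $\mu_0$ on $B(1)$ and modulus $\mu$ on $B(R)$.

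The interval $[\mu/(4M^2),\mu/(2M^2)]$ lies in $[1/K,1]$, so it meets $\mathcal T$. Lemma 3.2 now gives $x^k\in B(R)$ and

$$\theta_W(x^k)\le\Theta\Big(1-\frac{\mu^2}{4M^2}\Big)^k\le\Theta\Big(1-\frac1K\Big)^{2k}.\tag{19}$$

By (7) and (2), the terms of the residual satisfy

$$\|L(x^k,\lambda^k)\|\le\sqrt{2\theta_W(x^k)},\qquad c_i(x^k)\le A\|x^k-x^*\|,$$

$$-\langle\lambda^k,c(x^k)\rangle\le\theta_W(x^k)-\langle\lambda^*,c(x^k)\rangle\le\theta_W(x^k)+\Lambda A\|x^k-x^*\|.$$

With (10) and (19), these give $\operatorname{res}(x^k,\lambda^k)\le D(1-1/K)^k$. So (18) holds for all $k$.

(a) It follows that the algorithm enters a run that is never abandoned, with some $K<2\bar K$. This may be a run earlier than the one just constructed. In either case, (18) gives

$$\|x^{k+1}-x^k\|\le\|d^k\|\le K(1-1/K)^k.$$

Hence $x^k$ has a limit $\bar x$, and $\|x^k-\bar x\|\le K^2(1-1/K)^k$. The multipliers lie in a polytope, and $\operatorname{res}(\bar x,\bar\lambda)=0$ by (18) and continuity.

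(b) By iteration $\lceil K\ln(K/\varepsilon)\rceil$, a run with parameter $K$ has either been abandoned or reached residual at most $\varepsilon$. There are at most $(1+\log_2K)K^{2p}$ such runs. An iteration needs at most $2+\log_2K$ evaluations and quadratic programs. Summing over the powers of two $K<2\bar K$ gives a total of $O\big((2\bar K)^{2p+2}\ln(2/\varepsilon)\big)$.

Under the assumptions of (b), we may take $\mu_0=\mu=1/(2\kappa)$ and $\ell=\kappa$. Then $\Lambda\le4\kappa$, $M\le5\kappa^2$ and $\|L(x^0,\lambda^*)\|\le M\|x^0-x^*\|\le5\kappa^3$. Successively, and with absolute constants, we get $\Theta=O(\kappa^6)$, $R=O(\kappa^7)$, $A=O(\kappa^8)$ and $\bar K=O(\kappa^{13})$. This proves the bound. □

Condition (C) allows several KKT points, and $\bar x$ need not equal $x^*$.

**Remark 3.6** In the following two cases, with $a,b>0$, Condition (C) holds with $p=1$ and $I_0=\emptyset$, whatever the number of constraints.

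1. *Nonconvex constraints.* The mapping $F$ is strongly monotone with modulus $a$, each $c_i+\frac b2\|\cdot\|^2$ is convex, and some KKT pair has $\|\lambda^*\|_1<a/b$.

2. *Nonmonotone mappings.* The mapping $F+aI$ is monotone, each $c_i-\frac b2\|\cdot\|^2$ is convex, Slater's condition holds, and $\|F(x)\|>(a/b)\max_i\|\nabla c_i(x)\|$ on $S$. Here $S$ is compact, so a KKT pair exists, and $L(x^*,\lambda^*)=0$ forces $\|\lambda^*\|_1>a/b$.

**Example 3.7** Let $n=4$, $m=1$, $c_1(x)=\frac12(\|x\|^2-1)$ and

$$F(x)=\big(-1,\ -\tfrac34x_2,\ -\omega x_4,\ \omega x_3\big),\qquad\omega\ge1.$$

In (2), the first component gives $\lambda^*x_1^*=1$, so $\lambda^*\ge1$ and the other coordinates vanish. Thus $x^*=(1,0,0,0)$ is the only solution, with $\lambda^*=1$. The mapping $L(\cdot,1)$ has modulus $1/4$, so Theorem 3.5 applies.

For $y=(\frac45,\frac35,0,0)$ we have $\langle F(y),y-x^*\rangle=-0.07$. Since a Minty solution would solve (1), there is none. The weak Minty inequality $\langle F(y),y-x^*\rangle\ge-\nu\|F(y)\|^2$ forces $\nu>1/20$, whereas methods such as that of [4] require $\nu=O(1/\omega)$. With $y'=(\frac45,-\frac35,0,0)$, both $\langle F(y),y'-y\rangle$ and $\langle F(y'),y-y'\rangle$ are positive, so $F$ is not quasimonotone on $S$.

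The original algorithm can fail here for every $r$. With $G=10I$ and $x^0=(0,\frac14,0,0)$, the function $\theta_r$ equals $\|F\|^2/20$ on the first search segment and increases strictly along it. The iterates therefore remain at $x^0$.

## 4 Lower Bounds

In this section we show that neither the multiplier in the hypothesis nor the form of the bound in Theorem 3.5(b) can be substantially improved. A *method* is a deterministic rule that makes a prescribed number of evaluations, at adaptively chosen points of $R^n$, and returns a pair $(x,\lambda)$ with $\lambda\ge0$.

**Theorem 4.1** *Fix $0<\eta\le1$. There is $\alpha>0$ with the following property. For all sufficiently large even $n$, and for each class below, every method making at most $e^{\alpha n}$ evaluations returns a pair with $\operatorname{res}(x,\lambda)>n^{-2}$ on some problem of that class. In both classes $F$ is $2$-Lipschitz, and the constraints are known to the method and satisfy Slater's condition.*

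*(a) The only constraint is $c_1(x)=\frac12(\|x\|^2-1)$. There is a KKT pair with $\lambda^*=1$, and $L(\cdot,(1+\eta)\lambda^*)$ is strongly monotone on $R^n$ with modulus $\eta/2$.*

*(b) There are $m=3n/2$ convex quadratic constraints, given by (21) below. There is a KKT pair with $\|x^*\|\le\sqrt n$ and $\|\lambda^*\|_\infty=1$, and $L(\cdot,\lambda^*)$ is strongly monotone on $R^n$ with modulus $1/8$.*

If $(1+\eta)\lambda^*$ is replaced by $\lambda^*$ in (a), Theorem 3.5 reaches this accuracy with $O(\ln n)$ evaluations for fixed $\eta$. The factor one is thus an exact threshold. In (b), Theorem 3.5 applies with $p=m$, $x^0=0$ and $\kappa=O(n)$. So no bound polynomial in $\kappa$, $p$ and $1/\varepsilon$ is possible, even for convex constraints.

We use the following consequence of the lower bound of Hirsch, Papadimitriou and Vavasis [7].

> There are constants $\alpha_0>0$, $0<\varepsilon_0<1$ and $M_0\ge1$ such that the following holds for all large $n$. For every deterministic algorithm that evaluates a map $g:[0,1]^n\to[0,1]^n$ at most $e^{\alpha_0n}$ times and returns $z\in[0,1]^n$, there is a map $g$, $M_0$-Lipschitz in the maximum norm, for which $\|g(z)-z\|_\infty>\varepsilon_0$.

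We shall add to such a problem a KKT point of the required kind, hidden in a cone. The next lemma provides the perturbation.

**Lemma 4.2** *Let $\|u\|=1$, $0<s<1$ and $\psi(x)=\langle u,x\rangle-s\|x\|$. Put $w_u(x)=\psi(x)\nabla\psi(x)$ if $\psi(x)>0$, and $w_u(x)=0$ otherwise. Then $w_u$ is $1$-Lipschitz, $w_u(tu)=(1-s)^2tu$ for $t\ge0$, and*

$$\langle w_u(x+h)-w_u(x),h\rangle\le\langle u,h\rangle^2+3s\|h\|^2\quad\text{for all }x,h.\tag{20}$$

**Proof.** The mapping $w_u$ is continuous and vanishes outside the open convex cone $\{\psi>0\}$. Inside the cone its Jacobian is

$$\nabla\psi(x)\nabla\psi(x)^T-\frac{s\psi(x)}{\|x\|}\Big(I-\frac{xx^T}{\|x\|^2}\Big).$$

There $\|\nabla\psi(x)\|^2=1-2s\langle u,x\rangle/\|x\|+s^2\le1$. The Jacobian is thus a difference of two positive semidefinite matrices of norm at most one, and so has norm at most one. Its quadratic form at $h$ is at most

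$$(|\langle u,h\rangle|+s\|h\|)^2\le\langle u,h\rangle^2+3s\|h\|^2.$$

Integration along segments gives the Lipschitz bound and (20). The value at $tu$ follows by substitution. □

**Proof of Theorem 4.1.** For (b), write $n=2b$ and $x=(x_1,\dots,x_b)$ with $x_l\in R^2$. Let $v_1,v_2,v_3\in R^2$ be unit vectors with sum zero. For $l=1,\dots,b$ and $j=1,2,3$, put

$$c_{lj}(x)=\tfrac12\big(\langle v_j,x_l\rangle-1\big)\big(\langle v_j,x_l\rangle+\tfrac12\big)+\tfrac12\big(\|x_l\|^2-1\big).\tag{21}$$

In both classes, the origin is a Slater point and $S$ contains the ball of radius $1/2$ about the origin. Let $s=\eta/10$ in (a) and $s=1/100$ in (b).

*The fixed point problem.* Put $\gamma=1/(4\sqrt n)$ and $\delta=s/(3M_0\sqrt n)$, and let $\Pi$ be the projection onto $[0,\gamma]^n$. For a map $g$ as above, define

$$\chi(x)=\min\{1,\max\{0,2-2\|x\|\}\},\qquad y(x)=\chi(x)\,\gamma\,g(\Pi(x)/\gamma),\qquad F_0(x)=\delta\,(x-y(x)).$$

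Then $\|y(x)\|\le1/4$, so $y(x)\in S$. The mapping $F_0$ has Lipschitz constant at most $\delta(M_0\sqrt n+3/2)\le s$, and $F_0(x)=\delta x$ for $\|x\|\ge1$.

Run the given method on $F_0$, and let $(x,\lambda)$ be its output. Each evaluation requires one value of $g$. Hence, if $\alpha\le\alpha_0$, we can fix $g$ so that $z=\Pi(x)/\gamma$ satisfies $\|g(z)-z\|_\infty>\varepsilon_0$.

We claim that $\operatorname{res}(x,\lambda)>n^{-2}$ for $F_0$. Suppose not, and put $\xi=\|x-y(x)\|$. By convexity of the constraints,

$$\delta\xi^2=\langle F_0(x),x-y(x)\rangle\le\|L(x,\lambda)\|\,\xi-\langle\lambda,c(x)\rangle\le n^{-2}(1+\xi).$$

For large $n$ we have $n^{-2}\le\delta\gamma^2\varepsilon_0^2/2$. This gives first $\xi<1$ and then $\xi\le\gamma\varepsilon_0$. Consequently $\|x\|\le1/2$ and $y(x)=\gamma g(z)\in[0,\gamma]^n$. Since $\Pi$ is nonexpansive, $\|z-g(z)\|\le\xi/\gamma\le\varepsilon_0$, a contradiction.

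*The hidden point.* In (a), draw $x^*$ uniformly from $\{\pm n^{-1/2}\}^n$. In (b), let $x^*=(v_{j_1},\dots,v_{j_b})$ with independent uniform indices $j_l$. Put $u=x^*/\|x^*\|$. By Hoeffding's inequality, a fixed point $x'$ satisfies $\langle u,x'\rangle>s\|x'\|$ with probability at most $e^{-ns^2/4}$.

Take $\alpha=\min\{\alpha_0,s^2/5\}$, using the smaller of the two values of $s$. For large $n$, the union bound gives a choice of $x^*$ for which $w_u$ vanishes at every evaluation point and at the output. For any $\beta$, the method then behaves on

$$F=F_0-\beta w_u$$

as it does on $F_0$, and its residual is unchanged. It remains to choose $\beta$ so that $F$ belongs to the class.

*Class (a).* Let $\beta=(1+\delta)/(1-s)^2\le1+3s$. Then $F(x^*)=-x^*$, so $(x^*,1)$ is a KKT pair. The Lipschitz constant of $F$ is at most $1+4s\le1+\eta/2$. Hence $F+(1+\eta)I$ has modulus $\eta/2$.

*Class (b).* All the constraints vanish at $x^*$. Let $\lambda^*_{lj}=1$ for $j=j_l$, and $\lambda^*_{lj}=0$ otherwise. The quadratic function $\langle\lambda^*,c\rangle$ has gradient $\frac74x^*$ at $x^*$, and its Hessian $Q$ satisfies

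$$\langle h,Qh\rangle=\|h\|^2+\sum_l\langle v_{j_l},h_l\rangle^2\ge\|h\|^2+\langle u,h\rangle^2.$$

Let $\beta=(\frac74+\delta)/(1-s)^2$, so that $1<\beta\le1.8$. Then $F$ is $2$-Lipschitz and $F(x^*)=-\frac74x^*$, so $(x^*,\lambda^*)$ is a KKT pair. By (20), for all $x'$ and $h$,

$$\begin{aligned}\langle L(x'+h,\lambda^*)-L(x',\lambda^*),h\rangle&\ge(1-s-3\beta s)\|h\|^2-(\beta-1)\langle u,h\rangle^2\\&\ge(2-\beta-s-3\beta s)\|h\|^2\ge\tfrac18\|h\|^2.\qquad\square\end{aligned}$$

Finally, when nonconvex constraints are admitted and are known only through evaluations, the exponent of $\kappa$ must grow linearly with $p$.

**Proposition 4.3** *Let $N\ge p\ge2$ be integers, and put $\kappa=32N^3$. Every method making fewer than $(\kappa/32)^{(p-1)/3}-1$ evaluations returns a pair with $\operatorname{res}(x,\lambda)\ge1$ on some problem satisfying the assumptions of Theorem 3.5(b) with $m=p$ and $x^0=0$.*

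**Proof.** Let $n=p-1$. Run the method on the data $F(x)=x$, $c_i(x)=1-x_i$ for $i\le n$, and $c_p\equiv1$. Divide $[0,1]^n$ into $N^n$ equal cubes. The evaluation points and the output are fewer than $N^n$ in number, so they all miss the interior of some cube. Let $x^*$ be its center, and put

$$\phi(x)=\max\{0,\,1-4N^2\|x-x^*\|^2\}^2.$$

The function $\phi$ and its gradient vanish outside the interior of that cube, and $\nabla\phi$ is $32N^2$-Lipschitz. Replace the data by

$$c_i(x)=1-x_i-(1-x_i^*)\phi(x)\ \ (i\le n),\qquad c_p=1-\phi,\qquad F(x)=x+\sum_{i=1}^nx_i^*(1-x_i^*)\,\nabla\phi(x).$$

With $\lambda^*=(x^*,0)$ we have $L(x,\lambda^*)=x-x^*$ and $c(x^*)=0$. So Condition (C) holds for the partition into singletons, with modulus one. The Lipschitz constants are at most $\max\{32N^2,1+8nN^2\}\le\kappa$. Moreover, $c_i(0)=1$ and $\|\nabla c_i(0)\|\le1$, and $\|x^*\|$, $\|\lambda^*\|_1$ and $p$ are at most $N$.

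The method receives the same answers as before and returns the same point $x$. At that point $c_p(x)=1$, so $\operatorname{res}(x,\lambda)\ge1$. □
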